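# WHAT DEBATE MAXIMIZES: NASH WELFARE AND A JURY THEOREM FOR HETEROGENEOUS AGENTS IN THE ANSWER-STABILITY MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent debate is meant to combine what different agents know. A recent model describes an agent by its baseline answer distribution and by how long it holds each answer under revision. It shows that debate among identical agents rewards stable answers, whether right or wrong. We study this model when agents differ, assuming redraw probabilities bounded away from zero, and identify what debate maximizes: the *Nash welfare* of the agents' holding times. With a shared positive baseline and a common interaction strength $\rho\in(0,1)$, a large group approaches the unique maximizer of a regularized Nash welfare. With arbitrary baselines that jointly cover the answers, a large and strongly interacting group nearly maximizes Nash welfare itself. Both bounds are explicit and polynomial.

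A jury theorem follows. Suppose holding times are proportional to the likelihoods of independent private signals, and the true signal law is at total variation distance $d>0$ from every mixture of the false ones. Then debate is asymptotically correct for every positive shared baseline once $\rho>1/(1+d^2)$. This threshold is sharp to first order for weak symmetric binary signals. We also construct panels on which debate succeeds with a fixed budget, while protocols that never show an agent another's answer need arbitrarily many calls to beat chance by a fixed amount.

## 1 INTRODUCTION

Multi-agent debate (MAD) lets language-model agents revise their answers after seeing one another's (Du et al., 2023). The hope is that the group will find an answer that none of its members would reach alone. Existing theory gives this hope little support. Under symmetric Bayesian updates, belief in the correct answer is a martingale (Choi et al., 2025). In the answer-stability model of Anonymous (2026), debate does have a direction, but it points toward whichever answer the model is most reluctant to abandon.

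That analysis gives all agents the same parameters, so nobody knows anything that the others do not. Once agents disagree about which answers are stable, there is no single most stable answer, and the scalar equation that solves the model no longer applies. This raises the question we study: *how does debate combine conflicting stabilities, and when does the combination reveal the truth?*

We keep the protocol and the revision rule, and give each agent its own parameters. Agents exchange only answers. Our contributions are as follows:

- **The objective of debate.** With a shared positive baseline and a common interaction strength, the answer shares of a large group approach the solution of a concave program (Theorem 4.1). With arbitrary baselines that jointly cover the answers, strong interaction nearly maximizes the geometric mean of the agents' expected holding times (Theorem 4.2). Both results concern the finite, random, simultaneous process and allow any initial state.

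- **A jury theorem.** If stability is calibrated to independent private evidence, a large group with enough interaction finds the correct answer even when fresh samples almost never contain it. For shared baselines, this holds exactly when the true signal law is not a mixture of the false ones (Theorem 5.2).

- **The value of communication.** On an explicit family of panels, no amount of sampling, self-refinement and aggregation replaces debate uniformly over the family (Proposition 5.3). For a calibrated group of any fixed size whose shared baseline is the prior, a turn-taking variant with strong interaction has long-run error at most about twice that of a judge who sees all the evidence (Proposition 5.4).

## 2 RELATED WORK

**Theory of Multi-Agent Debate.** Anonymous (2026) introduces the model used here and orders voting, self-refinement and debate for identical agents. Zhu et al. (2026) obtain upward belief drift by having homogeneous agents report confidence. Q. Zhang et al. (2026) characterize the sign of one round's drift when agents verify peers' reasoning. Okawa (2026) studies a mean-field Potts model with several agent types. Z. Zhang et al. (2026) observe that debate cannot be more informative than the pooled private evidence, and they estimate the pooled posterior directly. We show that under calibration, plain answer exchange extracts enough of this evidence to identify the truth.

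**Imitation and Selection.** Two-opinion voter models with individual preferences were studied by Masuda et al. (2010) and Masuda & Redner (2010). Krafft et al. (2021) connect imitation with Bayesian inference when fresh evidence keeps arriving. Our agents each hold one fixed signal. Watkins & Buttkewitz (2014) derive Gibbs laws for one-at-a-time evolutionary models, including selection by lifetime and position-dependent fitness. The stationary law used in Proposition 5.4 is theirs.

**Nash Welfare and Free Energy.** Deterministic proportional updates that increase a Nash product are classical. They appear in multi-niche selection (Levene, 1953; Cannings, 1971), portfolio choice (Cover, 1984), and public funding (Brandl et al., 2022). Our potential adapts the free-energy view of EM (Neal & Hinton, 1998); see also Budhiraja et al. (2015) on entropy for interacting particles. The new work is to control a finite population with memory and simultaneous updates, including agent-specific baselines, for which this potential need not decrease.

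## 3 PROBLEM SETTING

A question has answers $[K]$, $K\ge2$, of which $g$ is correct. There are $N\ge2$ agents. For a profile $x\in[K]^N$, let $\mu(x)$ be its vector of answer shares. The profile at round $t$ is $X_t$, and $\mu_t=\mu(X_t)$. We write $\delta_b$ for the point mass at $b$.

**Heterogeneous Debate.** Agent $i$ has a baseline distribution $p_i$, an interaction strength $\rho_i\in[0,1]$, and redraw probabilities $\alpha_{ib}\in[1/\kappa,1]$. Given $X_t$, all agents update simultaneously and independently. Agent $i$ moves from $a$ to $b$ with probability

$$P_i(b\mid a,q)=(1-\alpha_{ia})\mathbf 1\{a=b\}+\alpha_{ia}q_b,\qquad q=(1-\rho_i)p_i+\rho_i\mu_t. \tag{1}$$

We call $q$ the agent's *pool*. After $T_0$ rounds, or $NT_0$ calls, MAD returns a plurality answer, with ties broken uniformly. The law of $X_1$ is arbitrary. Majority voting (MV) takes a plurality of fresh baseline draws. Self-refinement (SR) runs one agent with pool $p_i$.

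**Holding Times.** Put $w_{ib}=1/\alpha_{ib}\in[1,\kappa]$, the mean time for which agent $i$ holds $b$ before redrawing. Let $\pi_i(q)_b=q_bw_{ib}/\langle q,w_i\rangle$. Direct substitution shows that, with $\gamma=\kappa^{-2}$,

$$\pi_i(q)\text{ is invariant for }P_i(\cdot\mid\cdot,q),\qquad P_i(b\mid a,q)\ge\gamma\,\pi_i(q)_b. \tag{2}$$

**Nash Welfare.** For a distribution $q$ on $[K]$, define

$$W(q)=\frac1N\sum_i\log\langle q,w_i\rangle,\qquad \Gamma_b(q)=\frac{\partial W}{\partial q_b}=\frac1N\sum_i\frac{w_{ib}}{\langle q,w_i\rangle}.$$

Let $W^\star=\max_qW(q)$, and call a maximizer a *Nash lottery*. We have $\langle q,\Gamma(q)\rangle=1$ and $0<\Gamma_b\le\kappa$. Each $\Gamma_b$ is $\kappa^2$-Lipschitz in $\ell_1$. Jensen's inequality gives

$$W(q')-W(q)\le\log\langle q',\Gamma(q)\rangle. \tag{3}$$

Throughout, $\xi=K\log(N+1)/N$.

## 4 THEORETICAL ANALYSIS

### 4.1 THE LONG-RUN ANSWER DISTRIBUTION

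First let the agents share a baseline and differ arbitrarily in stability.

**Theorem 4.1 (Shared baseline).** *Suppose $p_i=p$ is positive and $\rho_i=\rho\in(0,1)$ for all $i$. Let $q^\star$ be the unique maximizer of*

$$J(q)=\rho W(q)+(1-\rho)\sum_bp_b\log q_b,$$

*and put $u^\star_b=q^\star_b\Gamma_b(q^\star)$. Then $q^\star=(1-\rho)p+\rho u^\star$ and $\Gamma_b(q^\star)<1/\rho$ for every $b$. With $s=(1-\rho)\min_bp_b$ and $\lambda=\gamma s/(3\kappa)$, every $N$ and $t\ge1$ satisfy*

$$\mathbb E\|\mu_t-u^\star\|_1^2\le\frac{2}{s\rho^2}\Big(\log(K\kappa)\,e^{-\lambda(t-1)}+\frac{\xi}{\lambda}\Big).$$

*The same holds for any revision rules satisfying (2) with weights in $[1,\kappa]$ and some $\gamma>0$.*

For identical agents, $u^\star_b\propto p_b/(\alpha_b-z)$ with $z=\rho/\langle q^\star,w\rangle$. This is the equilibrium of Anonymous (2026).

The last sentence of the theorem covers, for example, softmax revision. Here an agent sees its own answer and $k\ge1$ draws from the pool, and picks one with probability proportional to its weight. This rule is reversible for $\pi_i(q)$ and satisfies (2) with $\gamma=1/(2\kappa)$. The equilibrium therefore does not depend on $k$.

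Now let all parameters vary across agents, under rule (1). Define

$$\eta=\max_i(1-\rho_i),\qquad c=\min_b\frac1N\sum_i(1-\rho_i)p_{ib}.$$

The *coverage* $c$ is positive when each answer can be freshly generated by someone.

**Theorem 4.2 (Arbitrary baselines).** *Suppose $c>0$. Put $\Lambda=\log(1+\kappa^2/c)$ and $\zeta=\xi+2\eta\log(eK\kappa/\eta)$. For every $N$ and $t\ge1$,*

$$\mathbb E\big[W^\star-W(\mu_t)\big]\le\varepsilon_t:=8\kappa^2\Lambda\max\{t^{-1/4},\zeta^{1/5}\}+\kappa^2\sqrt{\frac2{Nc}}.$$

**Interpretation.** Suppose the agents use a common $\rho$ and their average baseline is at least $p_{\min}$ on every answer. Then $\varepsilon_t\le\varepsilon$ can be achieved with $1/(1-\rho)$, $N$ and $t$ all polynomial in $K,\kappa,1/p_{\min},1/\varepsilon$. The objective $W$ does not involve the baselines. In this regime generation supplies the candidates, and stability decides among them.

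### 4.2 PROOF OVERVIEW

We assign a free energy to the law of the whole profile. It is the expected optimality gap plus a relative entropy that measures how far the agents are from the laws $\pi_i(q)$. With the pool frozen, a simultaneous update contracts this relative entropy. Refreshing the pool costs at most $\xi$, because there are at most $(N+1)^K$ share vectors. For a shared baseline, the relative entropy also dominates the optimality gap, which gives geometric convergence.

With different baselines, we treat fresh draws as a perturbation of pure copying. The free energy then shows that the group moves slowly, but it does not exclude a stall near a wrong consensus. To exclude this, we weight each holder of $b$ by its holding time. The weighted share grows geometrically while $\Gamma_b>1$. Since it is bounded, $\Gamma_b$ cannot stay much above one, and (3) turns this into near-optimality.

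### 4.3 WHEN THE CORRECT ANSWER LEADS

**Corollary 4.3 (Stability margin).** *Let*

$$m=1-\max_{b\ne g}\frac1N\sum_i\frac{\alpha_{ig}}{\alpha_{ib}}.$$

*Unanimity on $g$ is a Nash lottery if and only if $m\ge0$. If $m>0$ and $c>0$, MAD errs with probability at most $2\varepsilon_{T_0}/m$.*

*Proof.* The displayed average is $\Gamma_b(\delta_g)$, and $\Gamma_g(\delta_g)=1$. If $m<0$, moving a little mass from $g$ to some rival increases $W$. If $m\ge0$, then (3) gives $W(q)\le W(\delta_g)-m(1-q_g)$. An error requires $1-\mu_{T_0,g}\ge1/2$, so Theorem 4.2 and Markov's inequality finish the proof. ∎

**A panel can be right when every member is wrong.** Take four answers, with shared baseline $0.1$ on $g$ and $0.3$ on each rival. Split the agents into three equal groups, each with a different favorite rival. An agent's holding time is $3$ for its favorite, $2$ for $g$, and $1$ otherwise.

MV fails in the limit. So does voting over SR chains, which gives $g$ a share of $2/17$ and each rival $5/17$. A debate within any one group fails for every $\rho\in(0,1)$, because its favorite is both likelier and more stable than $g$.

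The mixed panel has $m=1/6$. Theorem 4.1 and (3) give $W^\star-W(q^\star)\le\log(1/\rho)$. Hence $1-u^\star_g\le6\log(1/\rho)/\rho$, which is below $1/3$ at $\rho=0.95$.

## 5 A JURY THEOREM FOR DEBATE

We now tie stability to evidence.

**Definition 5.1 (Calibrated panel).** *Let $P_1,\dots,P_K$ be positive distributions on a finite signal set. The agents receive independent signals $Z_i\sim P_g$. The panel is* calibrated *if $w_{ib}=C(Z_i)P_b(Z_i)\in[1,\kappa]$ for a fixed positive function $C$. Baselines and interaction strengths do not depend on the signals. The* separation *is*

$$d=\min\big\{\mathrm{TV}(P_g,Q):Q\in\mathrm{conv}\{P_b:b\ne g\}\big\}.$$

Calibration says that an agent left to self-refine eventually samples its own posterior, with its baseline as the prior. It does not require any agent to favor $g$.

**Theorem 5.2 (Jury theorem).** *Consider calibrated panels. In (a)–(c), the agents share a positive baseline $p$ and a strength $\rho\in(0,1)$, and $N,T_0\to\infty$ at arbitrary relative rates.*

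*(a) If $\rho>1/(1+d^2)$, the accuracy of MAD tends to one for every $p$.*

*(b) If $d=0$, then for every $\rho$ there is a $p$ for which the accuracy tends to zero.*

*(c) Let $K=2$, let $P_g=(\frac{1+d}2,\frac{1-d}2)$, and let the rival's law be its reversal. If the accuracy tends to one for every $p$, then $1-\rho\le d^2+O(d^4)$ as $d\to0$.*

*(d) For arbitrary baselines and strengths with $c>0$, and for $d>0$, MAD errs with probability at most $4(\varepsilon_{T_0}+2\xi)/d^2$.*

**Interpretation.** Condorcet's theorem needs voters who favor the truth. Part (a) needs no such assumption, and its threshold is independent of the baseline. When a rival is likelier than $g$ under $p$, the accuracy of MV tends to zero, that of SR stays below one, and that of MAD tends to one.

The mechanism is that the population value of $\Gamma_g(q)-1$ equals $\chi^2(P_g\|\sum_bq_bP_b)$. The correct answer has a copying advantage whenever the group's current mixture fails to explain its members' evidence.

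**Communication is necessary.** Call a protocol *silent* if each call either draws from some $p_i$, or asks agent $i$ to revise one of its own earlier answers with pool $p_i$. The protocol may choose calls adaptively and return any randomized function of the answers it has seen. This class includes MV, SR and votes over SR chains.

**Proposition 5.3 (Separation).** *For each $K$ there are calibrated panels, indexed by $\tau\in(0,1)$ and with $g$ uniform, having the following properties. One choice of $\rho,N,T_0$, with $NT_0$ polynomial in $K$, gives MAD accuracy at least $0.99$ for all $\tau$. Every silent protocol with $T$ calls has accuracy at most $1/K+T\tau$.*

**Fixed number of agents.** In *turn-taking* debate, one uniformly chosen agent revises at each step. Its pool uses the shares of the other $N-1$ agents.

**Proposition 5.4 (Small groups).** *Consider a calibrated panel with a shared positive baseline $p$ and a common $\rho\in(0,1)$, and let $g\sim p$. Let $R^\star$ be the Bayes error of a judge who sees all $N$ signals, and put $\theta=(N-1)(1-\rho)/\rho$. For every $N\ge2$, the error of turn-taking debate converges, as the number of steps grows, to a value at most*

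$$2R^\star+2\theta(1+\log N).$$

## 6 DISCUSSION AND CONCLUSION

In the answer-stability model, debate combines heterogeneous agents through the Nash product of their holding times. When these times are likelihoods, that product is the likelihood of a mixture model. Strongly interacting debate then performs approximate maximum-likelihood estimation without anyone reporting a probability.

Several limits remain. For agent-specific baselines we prove near-optimality under strong interaction, and we leave convergence at intermediate strengths open. The exponents in Theorem 4.2 are not optimized, and Proposition 5.4 gives no rate. Calibration and independence are idealizations that we have not tested on language models.

## A AUXILIARY RESULTS

We write $\mathrm{Ent}(q)=-\sum_bq_b\log q_b$ for the entropy of a probability vector, $H$ for the entropy of a random variable, and $\Pi_q=\bigotimes_i\pi_i(q)$.

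### A.1 ONE UPDATE WITH A FIXED POOL

**Lemma A.1.** *Let a law $\nu\ll\Pi_q$ become $\nu'$ when all agents update with pool $q$. Under (2),*

$$\mathrm{KL}(\nu'\|\Pi_q)\le(1-\gamma)\,\mathrm{KL}(\nu\|\Pi_q).$$

*Proof.* The case $\gamma=1$ is immediate. Otherwise write $P_i=\gamma\pi_i(q)+(1-\gamma)R_i$, where $R_i$ is a Markov kernel preserving $\pi_i(q)$. Let $\tilde\nu$ be the image of $\nu$ under $\bigotimes_iR_i$. Data processing gives $\mathrm{KL}(\tilde\nu\|\Pi_q)\le\mathrm{KL}(\nu\|\Pi_q)$.

To sample $\nu'$, draw from $\tilde\nu$ and keep a random set $A$ of coordinates, each independently with probability $1-\gamma$. Redraw each other coordinate from its $\pi_i(q)$.

Let $k_i=\mathbb E_{\tilde\nu}\mathrm{KL}(\tilde\nu(x_i\mid x_{<i})\|\pi_i(q))$, so that $\sum_ik_i=\mathrm{KL}(\tilde\nu\|\Pi_q)$. Given $A$, the chain rule bounds the divergence of the result by $\sum_{i\in A}k_i$, since conditioning on fewer coordinates can only reduce each term. Average over $A$ and use convexity. ∎

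### A.2 THE FREE ENERGY

Fix $\rho\in(0,1]$ and a positive $p$. Let $J$ be as in Theorem 4.1, with maximum $J^\star$; for $\rho=1$ this means $J=W$. Put $q(x)=(1-\rho)p+\rho\mu(x)$. For a random profile $X$, define

$$D(X)=\frac1N\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mu(X))\,\big\|\,\Pi_{q(X)}\big),\qquad F(X)=\mathbb E[J^\star-J(q(X))]+\rho D(X),$$

$$U(x)=\mathrm{Ent}(q(x))-\frac\rho N\sum_i\log w_{i,x_i},\qquad \tilde F(X)=J^\star+\mathbb EU(X)-\frac\rho NH(X).$$

**Lemma A.2 (Descent).** *Every $X$ satisfies $0\le F(X)\le\log(K\kappa)$ and $F(X)\le\tilde F(X)+\xi$. If $Y$ results from one simultaneous update of $X$ in which all agents use the pool $q(X)$, then*

$$\tilde F(Y)+\mathbb E\,\mathrm{KL}(q(Y)\|q(X))\le F(X)-\gamma\rho D(X).$$

*Proof.* For any $q$ with $J(q)$ finite and any $x$ with $\Pi_q(x)>0$, expanding $\pi_i(q)$ gives

$$-\frac\rho N\log\Pi_q(x)-J(q)=U(x)+\mathrm{KL}(q(x)\|q). \tag{4}$$

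Take $q=q(x)$ and average to obtain

$$F(X)=J^\star+\mathbb EU(X)-\frac\rho NH(X\mid\mu(X)).$$

The first claims follow from $J^\star\le\log\kappa$, $U\le\log K$ and $H(\mu(X))\le N\xi$.

Conditionally on $\mu(X)$, the pool is fixed. Apply Lemma A.1, expand its left side using (4), and average over $\mu(X)$:

$$\mathbb EU(Y)+\mathbb E\,\mathrm{KL}(q(Y)\|q(X))-\frac\rho NH(Y\mid\mu(X))\le(1-\gamma)\rho D(X)-\mathbb EJ(q(X)).$$

Add $J^\star$ and use $H(Y\mid\mu(X))\le H(Y)$. ∎

## B PROOFS FOR SECTION 4

Write $F_t=F(X_t)$ and $D_t=D(X_t)$.

### B.1 PROOF OF THEOREM 4.1

The function $J$ is strictly concave and tends to $-\infty$ at the boundary, so $q^\star$ is unique and interior. Define

$$\bar\pi(q)=\frac1N\sum_i\pi_i(q),\qquad q^+=(1-\rho)p+\rho\bar\pi(q).$$

Then $\bar\pi(q)_b=q_b\Gamma_b(q)$ and $\partial_bJ(q)=q_b^+/q_b$. At $q^\star$ the gradient is constant, and the constant is $\sum_bq_b^+=1$. Hence $q^\star=(1-\rho)p+\rho u^\star$. Dividing by $q_b^\star$ shows that $\rho\Gamma_b(q^\star)<1$.

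Let $\varphi(r)=r-1-\log r$. Comparing derivatives gives $\varphi(r)\ge(r-1)^2/(2\max\{1,r\})$. For interior $q,q'$, concavity of $W$ yields

$$J(q')-J(q)\le\langle\nabla J(q),q'-q\rangle-(1-\rho)\sum_bp_b\,\varphi(q_b'/q_b).$$

Since $\sum_b(q_b'-q_b)=0$ and $\max\{q_b,q_b'\}\le1$, this implies

$$J(q')-J(q)\le\sum_b\frac{(q_b^+-q_b)(q_b'-q_b)-\frac s2(q_b'-q_b)^2}{q_b}. \tag{5}$$

Taking $q=q^\star$ and using Cauchy–Schwarz gives

$$J^\star-J(q')\ge\frac s2\|q'-q^\star\|_1^2. \tag{6}$$

Next take $q=q(x)$ and $q'=q^\star$, and maximize each quadratic in (5). This gives

$$J^\star-J(q)\le\frac1{2s}\sum_b\frac{(q_b^+-q_b)^2}{q_b}.$$

Since $q\ge(1-\rho)p$, we have $q_b^+/q_b\le1+\kappa\le2\kappa$. Using $\mathrm{KL}(q\|q^+)=\sum_bq_b\varphi(q_b^+/q_b)$ and then joint convexity,

$$J^\star-J(q)\le\frac{2\kappa}s\mathrm{KL}(q\|q^+)\le\frac{2\kappa\rho}s\mathrm{KL}(\mu(x)\|\bar\pi(q)). \tag{7}$$

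Let $\nu$ be the law of $X_t$ given $\mu_t=\mu$. Its marginals $\nu_i$ average to $\mu$. Because $\Pi_q$ is a product measure,

$$\mathrm{KL}(\nu\|\Pi_q)\ge\sum_i\mathrm{KL}(\nu_i\|\pi_i(q))\ge N\,\mathrm{KL}(\mu\|\bar\pi(q)).$$

Together with (7), this gives $F_t\le(2\kappa/s+1)\rho D_t\le(3\kappa/s)\rho D_t$.

Lemma A.2 now yields $F_{t+1}\le(1-\lambda)F_t+\xi$, so

$$F_t\le\log(K\kappa)e^{-\lambda(t-1)}+\xi/\lambda.$$

Apply (6) to $q(X_t)$, noting that $q(X_t)-q^\star=\rho(\mu_t-u^\star)$. The revision rule entered only through (2). ∎

### B.2 PROOF OF THEOREM 4.2

Use the free energy with $\rho=1$, so that $F_r=\mathbb E[W^\star-W(\mu_r)]+D_r$. Since $c\le1/K$, we have $\Lambda\ge\max\{1,\log(K\kappa)\}$.

Put $y=\max\{t^{-1/4},\zeta^{1/5}\}$. The gap never exceeds $\log\kappa\le\kappa^2$, so we may assume $\Lambda y\le1/2$. Set

$$M=\lfloor y^{-4}\rfloor-1,\qquad\sigma^2=\Lambda/M+\zeta.$$

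Then $y^{-4}/2\le M\le t-1$, and

$$M\zeta\le y,\qquad\sigma^2\le3\Lambda y^4\le\tfrac32y^3<\tfrac14,\qquad\eta\le\zeta/2\le\sigma/4. \tag{8}$$

Below, $\operatorname{avg}$ denotes the average over $r=t-M,\dots,t-1$.

**Step 1: Approximate descent.** Let $Y$ be the update of $X_r$ in which every agent uses pool $\mu_r$. Couple it to $X_{r+1}$ so that each coordinate differs with probability at most $\eta$.

The function $\psi(v)=v\log(eK/v)$ is increasing and concave on $[0,1]$. Fano's inequality gives

$$H(Y)-H(X_{r+1})\le\sum_iH(Y_i\mid X_{i,r+1})\le N\psi(\eta).$$

Now fix both profiles and apply Fano's inequality to a uniformly random coordinate. It bounds $\mathrm{Ent}(\mu_{r+1})-\mathrm{Ent}(\mu(Y))$ by $\psi$ of the fraction of differing coordinates. The expectation of this bound is at most $\psi(\eta)$. The remaining term of $U$ changes by at most $\eta\log\kappa$ in expectation.

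Thus $F_{r+1}\le\tilde F(Y)+\zeta$, and Lemma A.2 gives

$$F_{r+1}+\mathbb E\,\mathrm{KL}(\mu(Y)\|\mu_r)\le F_r-\kappa^{-2}D_r+\zeta. \tag{9}$$

Sum over the window and use $0\le F\le\Lambda$. With Pinsker's inequality and $\mathbb E\|\mu_{r+1}-\mu(Y)\|_1\le2\eta$, we obtain

$$\operatorname{avg}D_r\le\kappa^2\sigma^2,\qquad\operatorname{avg}\mathbb E\|\mu_{r+1}-\mu_r\|_1\le\sqrt2\sigma+2\eta\le2\sigma. \tag{10}$$

**Step 2: Redraw rates are near equilibrium.** Fix an answer $b$ and put

$$G_r=\frac1N\sum_i\alpha_{i,X_{i,r}}w_{ib},\qquad e_r=|G_r-\Gamma_b(\mu_r)|+\eta\kappa.$$

For a fixed $\mu$, under $\Pi_\mu$ the summands are independent, lie in $[0,\kappa]$, and have average mean $\Gamma_b(\mu)$. Hoeffding's lemma and the variational formula for relative entropy give, for every $v>0$,

$$v\,\mathbb E|G_r-\Gamma_b(\mu_r)|\le ND_r+\log2+\frac{v^2\kappa^2}{8N}.$$

Optimizing $v$ bounds the expectation by $\kappa\sqrt{(D_r+\xi)/2}$. By (8) and (10),

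$$\operatorname{avg}\mathbb Ee_r\le2\kappa^2\sigma. \tag{11}$$

**Step 3: An answer with $\Gamma_b>1$ spreads.** Define $\beta=c/\kappa$ and

$$S_r=\frac1N\sum_iw_{ib}\mathbf 1\{X_{i,r}=b\},\qquad\ell_r=\log(1+S_r/\beta),\qquad f_r=\frac{(\Gamma_b(\mu_r)-1)_+}{\kappa}.$$

Then $\mu_{r,b}\le S_r\le\kappa\mu_{r,b}$, $\ell_r\in[0,\Lambda]$ and $f_r\in[0,1]$. By (1),

$$\begin{aligned}\mathbb E[S_{r+1}\mid X_r]&=S_r-\mu_{r,b}+\frac1N\sum_i\alpha_{i,X_{i,r}}w_{ib}\big(\rho_i\mu_{r,b}+(1-\rho_i)p_{ib}\big)\\&\ge S_r+\mu_{r,b}\big(\Gamma_b(\mu_r)-1-e_r\big)+\beta.\end{aligned}$$

Let $A_r=\mathbb E[S_{r+1}\mid X_r]+\beta$. On the event $f_r>0$, it follows that $A_r\ge(S_r+\beta)(1+f_r-e_r)$. Also $A_r\ge\beta\ge e^{-\Lambda}(S_r+\beta)$.

Use the first bound when $e_r\le1/2$ and the second when $e_r>1/2$. In both cases, on $f_r>0$,

$$\log\frac{A_r}{S_r+\beta}\ge\frac{f_r}2-3\Lambda e_r.$$

Conditional independence gives $\mathrm{Var}(S_{r+1}\mid X_r)\le\kappa A_r/N$. For $v\ge\beta$,

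$$\log\frac v{A_r}\ge1-\frac{A_r}v\ge\frac{v-A_r}{A_r}-\frac{(v-A_r)^2}{A_r\beta}.$$

Taking $v=S_{r+1}+\beta$ shows that $\mathbb E[\log(S_{r+1}+\beta)\mid X_r]\ge\log A_r-\kappa^2/(Nc)$. Combine the two estimates, multiply by $f_r$, and take expectations:

$$\mathbb E[f_r(\ell_{r+1}-\ell_r)]\ge\tfrac12\mathbb Ef_r^2-3\Lambda\,\mathbb Ee_r-\frac{\kappa^2}{Nc}. \tag{12}$$

**Step 4: Growth cannot persist.** We have $|f_{r+1}-f_r|\le\kappa\|\mu_{r+1}-\mu_r\|_1$. Summation by parts and (10) give

$$\operatorname{avg}\mathbb E[f_r(\ell_{r+1}-\ell_r)]\le\Lambda(1/M+2\kappa\sigma)\le3\Lambda\kappa\sigma.$$

With (11) and (12), this yields, for every answer $b$,

$$\operatorname{avg}\mathbb Ef_r^2\le\kappa^2\Big(18\Lambda\sigma+\frac2{Nc}\Big).$$

Let $u$ be a Nash lottery. By (3), $W^\star-W(\mu_r)\le\sum_bu_b(\Gamma_b(\mu_r)-1)_+$. Cauchy–Schwarz and (10) therefore give

$$\operatorname{avg}F_r\le\kappa^2\sqrt{18\Lambda\sigma+\frac2{Nc}}+\kappa^2\sigma^2.$$

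Some $r$ in the window satisfies this bound, and (9) gives $F_t\le F_r+M\zeta$. By (8), $\sqrt{18\Lambda\sigma}\le6\Lambda y$, $\sigma^2\le y$ and $M\zeta\le y$. Hence $\mathbb E[W^\star-W(\mu_t)]\le F_t\le\varepsilon_t$. ∎

## C PROOFS FOR SECTION 5

### C.1 PROOF OF THEOREM 5.2

Write $P_q=\sum_bq_bP_b$, so that $\mathrm{TV}(P_g,P_q)\ge d(1-q_g)$. The empirical signal frequencies converge to $P_g$. Hence, uniformly in $q$,

$$\Gamma_g(q)=1+\chi^2(P_g\|P_q)+o_P(1),\qquad W(q)-W(\delta_g)=-\mathrm{KL}(P_g\|P_q)+o_P(1). \tag{13}$$

The bounds in Section 4 apply conditionally on the signals, with constants that do not depend on them. In particular, $\|\mu_{T_0}-u^\star\|_1\to0$ in probability in (a)–(c).

**(a)** Combine $\Gamma_g(q^\star)<1/\rho$ with (13) and $\chi^2\ge4\,\mathrm{TV}^2$ to get

$$4d^2(1-q^\star_g)^2\le\frac{1-\rho}\rho+o_P(1).$$

Also $u^\star_g=q^\star_g\Gamma_g(q^\star)\ge q^\star_g-o_P(1)$. Therefore

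$$u^\star_g\ge1-\frac1{2d}\sqrt{\frac{1-\rho}\rho}-o_P(1).$$

The constant on the right exceeds $1/2$ when $\rho>1/(1+d^2)$.

**(b)** Choose a distribution $v$ with $v_g=0$ and $P_v=P_g$. Let $p$ mix $v$ with the uniform distribution, giving the latter weight $\tau>0$. Then $\langle p,w_i\rangle\ge(1-\tau)w_{ig}$. From $J(q^\star)\ge J(p)$ and (13),

$$(1-\rho)\mathrm{KL}(p\|q^\star)\le\rho\big(W(q^\star)-W(p)\big)\le-\rho\log(1-\tau)+o_P(1).$$

Recall that $u^\star-p=(q^\star-p)/\rho$. For small enough $\tau$, Pinsker's inequality gives $\|u^\star-v\|_1\le1/(2K)$ with probability tending to one. Some rival then leads $g$ by at least $1/(2K)$.

**(c)** Here

$$\chi^2(P_g\|P_q)=\frac{4d^2(1-q_g)^2}{1-d^2(2q_g-1)^2},$$

which decreases in $q_g$. If the accuracy tends to one, then $u^\star_g\ge1/2-o_P(1)$. Consequently $q^\star_g\ge\rho/2-o_P(1)$, and

$$\Gamma_g(q^\star)=\frac{u_g^\star}{(1-\rho)p_g+\rho u_g^\star}\ge\frac1{\rho+2(1-\rho)p_g}-o_P(1).$$

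Apply (13), and then let $p_g\downarrow0$:

$$\frac{1-\rho}\rho\le\frac{(2-\rho)^2d^2}{1-(1-\rho)^2d^2}.$$

This first gives $1-\rho=O(d^2)$. Substituting back gives $1-\rho\le d^2+O(d^4)$.

**(d)** For a fixed $q$, independence of the signals gives

$$\mathbb E\,e^{\frac N2(W(q)-W(\delta_g))}=\Big(\sum_z\sqrt{P_q(z)P_g(z)}\Big)^N\le\big(1-\mathrm{TV}(P_g,P_q)^2\big)^{N/2}\le e^{-Nd^2(1-q_g)^2/2}.$$

Sum over the at most $(N+1)^K$ possible share vectors and apply Jensen's inequality:

$$\mathbb E\big[W(\mu_{T_0})-W(\delta_g)+d^2(1-\mu_{T_0,g})^2\big]\le2\xi.$$

Since $W(\delta_g)\le W^\star$, Theorem 4.2 gives $d^2\,\mathbb E(1-\mu_{T_0,g})^2\le\varepsilon_{T_0}+2\xi$. An error requires $(1-\mu_{T_0,g})^2\ge1/4$. ∎

### C.2 PROOF OF PROPOSITION 5.3

Take signals in $[K]$, with

$$P_b(z)=\frac{1+\mathbf 1\{z=b\}}{K+1},\qquad w_{ib}=1+\mathbf 1\{Z_i=b\}.$$

This panel is calibrated, with $\kappa=2$ and $d\ge1/(K+1)$. Let $K$ divide $N$, and assign default answers $b_i$ to the agents in equal numbers. Let $p_i$ return $b_i$ with probability $1-\tau$ and a uniform answer otherwise.

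The average baseline is uniform, so a common $\rho$ gives $c=(1-\rho)/K$ for every $\tau$. By Theorem 5.2(d), taking $1/(1-\rho)$, and then $N$ and $T_0$, to be sufficiently large polynomials in $K$ makes the error at most $0.01$.

For a silent protocol, sample in advance a coin for each call, indicating whether a baseline draw in that call would use the uniform component. With probability at least $1-T\tau$, no coin does. This event is independent of $g$ and the signals. On it, every call to agent $i$ returns $b_i$, whether by retention or by redraw. The output is then independent of $g$ and is correct with probability $1/K$. ∎

### C.3 PROOF OF PROPOSITION 5.4

Let $n_b$ count the holders of $b$, and let $(a)_n$ denote the rising factorial. The Pólya law

$$\mathrm{Pol}(x)=\frac{\prod_b(\theta p_b)_{n_b}}{(\theta)_N}$$

has as its one-coordinate conditionals exactly the turn-taking pools. The law

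$$\Pi(x\mid Z)\propto\mathrm{Pol}(x)\prod_iw_{i,x_i}$$

therefore has conditionals $\pi_i(\text{pool})$, which (2) preserves. The chain is irreducible and aperiodic, so it converges to $\Pi(\cdot\mid Z)$.

Let $\mathrm{Un}$ be the law of the unanimous profile $(b,\dots,b)$ with $b\sim p$, and put $\omega=\theta(1+\log N)$. We have

$$\mathrm{Pol}(b,\dots,b)=p_b\prod_{j=1}^{N-1}\frac{\theta p_b+j}{\theta+j}\in[\,p_b(1-\omega),\,p_b\,].$$

Thus $\mathrm{TV}(\mathrm{Pol},\mathrm{Un})\le\omega$.

Form joint laws $\mathsf A$ and $\mathsf B$ by drawing $x$ from $\mathrm{Un}$ and $\mathrm{Pol}$ respectively, and then drawing independent signals $Z_i\sim P_{x_i}$. They are within $\omega$ in total variation. Under $\mathsf A$, the signals have their true law, and $x$ is unanimous on a sample from the pooled posterior. Under $\mathsf B$, calibration makes the conditional law of $x$ equal to $\Pi(\cdot\mid Z)$.

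The debate's limiting joint law has the signal marginal of $\mathsf A$ and the conditional law of $\mathsf B$. It is thus within $\omega$ of $\mathsf B$, and within $2\omega$ of $\mathsf A$.

Finally, let $h$ be the pooled posterior. As in Cover & Hart (1967), a sample from $h$ errs with probability

$$\mathbb E\Big[1-\sum_bh_b^2\Big]\le2\,\mathbb E\big[1-\max_bh_b\big]=2R^\star.$$

Given the signals, the limiting profile is independent of $g$, so debate's limiting error is at most $2R^\star+2\omega$. ∎
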